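# A SHORT PROOF OF SMOOTHED BOOTSTRAP VALIDITY FOR DIFFERENTIABLE FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cuevas and Romo (1997) proved that the smoothed bootstrap is asymptotically valid for a functional that is Fréchet differentiable in the supremum norm, provided that it is valid for the linear term. We give a short elementary proof, in which one deterministic inequality replaces the theory of smoothed empirical processes. We assume a Lipschitz density, a probability kernel with mean zero and finite variance, and a possibly data-dependent bandwidth of order $O_P(n^{-1/4})$; these conditions are weaker than the original ones. The asymptotic variance must be positive and finite, as is tacit in the original statement. For nonrandom bandwidths of order $o(n^{-1/4})$, we also verify the proviso on the linear term when the influence function has bounded variation, or is bounded with a Lipschitz derivative.

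*Key words and phrases:* Smoothed bootstrap, Fréchet differentiability, bootstrap validity, kernel distribution function estimator, maximal inequality.

## 1. Introduction

The method of von Mises (1947) reduces the study of a statistic $T(F_n)$ to that of an average. Here $F_n$ is the empirical distribution function of independent observations $X_1,\dots,X_n$ from $F$. Parr (1985) applied the method to Efron's (1979) bootstrap, and Cuevas and Romo (1997) extended his result to the *smoothed bootstrap*. In this scheme, given the data, one draws independent observations $X_1^0,\dots,X_n^0$ from the kernel estimator $(nh)^{-1}\sum_i K((x-X_i)/h)$, whose distribution function is

$$\hat F_h(x)=\int F_n(x-hu)K(u)\,du. \tag{1.1}$$

Let $F_n^0$ be the empirical distribution function of the new sample. If $T$ has influence function $\Psi$, the bootstrap statistic and its linear term are

$$S_n=\sqrt n\,\bigl(T(F_n^0)-T(F_n)\bigr),\qquad \Lambda_n=\frac1{\sqrt n}\sum_{i=1}^n\bigl(\Psi(X_i^0)-\Psi(X_i)\bigr). \tag{1.2}$$

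The main theorem of Cuevas and Romo (their Theorem 2.1) concerns a Fréchet differentiable $T$, a continuously differentiable density with bounded derivative, a centered kernel with finite third absolute moment, and $h=o(n^{-1/4})$. It states that if the bootstrap law of $\Lambda_n$ converges weakly to $N(0,\sigma^2)$ almost surely, then that of $S_n$ converges to $N(0,\sigma^2)$ in the supremum norm, in probability.

In Section 2 we prove this theorem from scratch, under somewhat weaker assumptions. Section 3, which is not needed for that proof, gives sufficient conditions for the hypothesis on $\Lambda_n$. Section 4 contains examples and comments.

### 1.1 The remainder term: some background

The work in the theorem lies in showing that $S_n-\Lambda_n$ is negligible. With $\|\cdot\|$ denoting the supremum norm, Cuevas and Romo obtain this from Donsker's theorem, the inequality of Dvoretzky *et al.* (1956), and the relation

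$$\sqrt n\,\|\hat F_h-F_n\|\to0\quad\text{in probability}. \tag{1.3}$$

Most of their proof is spent on (1.3), which they deduce from a theorem of van der Vaart (1994) after checking its two conditions. They also note an alternative based on Fernholz (1991), which requires $h=o(n^{-1/2})$.

Related later work also relies on empirical process theory. Neumeyer and Van Keilegom (2017, Lemma A.3) derive an analog of (1.3), for regression residuals and compactly supported kernels, from asymptotic equicontinuity. Gaenssler and Rost (2003) study the smoothed bootstrap through smoothed empirical processes. The general validity theorem of Tang and Westling (2024) assumes conditional weak convergence of the bootstrap empirical process.

The point of this paper is that (1.3) can be skipped. A Fréchet remainder is already of smaller order than the distance to $F$, so we only need $\sqrt n\,\|\hat F_h-F\|$ to be *bounded* in probability. Since an average never exceeds a supremum, (1.1) gives

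$$\|\hat F_h-F\|\le\|F_n-F\|+O(h^2), \tag{1.4}$$

and this is enough.

The ingredients are classical. Splitting $\hat F_h-F$ into a smoothed empirical error and a bias, as in (1.4), is a familiar device in kernel estimation of distribution functions (see, e.g., Nadaraya (1964), Winter (1979)). The treatment of the remainder follows Parr (1985) and Cuevas and Romo (1997). Our contribution is the observation that (1.4) can take the place of (1.3), which we have not found in the literature on this theorem.

## 2. Smoothed bootstrap validity

We use the following assumptions.

**(K)** $K$ is a probability density with $\int uK(u)\,du=0$ and $\kappa=\int u^2K(u)\,du<\infty$.

**(F)** $F$ has a density $f$ with $|f(x)-f(y)|\le M|x-y|$ for all $x,y$.

**(H)** The bandwidth $h=h_n>0$, which may depend on $X_1,\dots,X_n$, satisfies $h=O_P(n^{-1/4})$.

The symbols $P,E$ refer to the joint law of the data and the bootstrap sample, and $P^0,E^0$ to the conditional law given the data. All statistics are assumed measurable.

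The only fact we need about empirical distributions is the following well-known bound. It follows from the inequality of Dvoretzky *et al.* (1956), up to the constant. To leave nothing hidden we include the standard proof by symmetrization (cf. van der Vaart and Wellner (1996), Section 2.3).

**LEMMA 2.1.** *If $G_n$ is the empirical distribution function of independent observations $Y_1,\dots,Y_n$ from any distribution function $G$, then $E\|G_n-G\|\le4/\sqrt n$.*

PROOF. Let $Y_1',\dots,Y_n'$ be an independent copy of the sample, and let $\varepsilon_1,\dots,\varepsilon_n$ be independent fair signs, independent of both samples. By Jensen's inequality, and because exchanging $Y_i$ with $Y_i'$ preserves the joint law,

$$nE\|G_n-G\|\le E\sup_x\Bigl|\sum_i\varepsilon_i\bigl(I_{\{Y_i\le x\}}-I_{\{Y_i'\le x\}}\bigr)\Bigr|\le2E\sup_x\Bigl|\sum_i\varepsilon_iI_{\{Y_i\le x\}}\Bigr|.$$

Condition on the $Y_i$ and list them in increasing order. The last sum is then, for each $x$, one of the positions $W_0,\dots,W_n$ of a simple random walk. Kolmogorov's inequality, $P(\max_k|W_k|\ge t)\le n/t^2$, gives $E\max_k|W_k|\le\int_0^\infty\min(1,n/t^2)\,dt=2\sqrt n$. ∎

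The notion of differentiability is the one used by Cuevas and Romo.

**DEFINITION 2.1.** *Let $T$ be a real functional on a set of distribution functions containing $F$ and all empirical distribution functions. It is differentiable at $F$, with influence function $\Psi$, if $\int\Psi\,dF=0$ and*

$$r(G):=T(G)-T(F)-\int\Psi\,dG=o(\|G-F\|)\quad\text{as }\|G-F\|\to0.$$

Put $\sigma^2=\int\Psi^2dF$. When $0<\sigma<\infty$, we measure the distance from the bootstrap law of a statistic $Z$ to $N(0,\sigma^2)$ by

$$\Delta(Z)=\sup_x\bigl|P^0(Z\le x)-\Phi(x/\sigma)\bigr|,$$

where $\Phi$ is the standard normal distribution function.

**THEOREM 2.1.** *Assume (K), (F) and (H), and let $T$ be differentiable at $F$ with $0<\sigma<\infty$. If $\Delta(\Lambda_n)\to0$ in probability, then $\Delta(S_n)\to0$ in probability.*

PROOF. By (F), we have

$$|F(x-hu)-F(x)+huf(x)|\le\tfrac12Mh^2u^2. \tag{2.1}$$

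Since $K$ is a density with mean zero, (1.1) and (2.1) give, for every $x$,

$$|\hat F_h(x)-F(x)|=\Bigl|\int\bigl(F_n(x-hu)-F(x)+huf(x)\bigr)K(u)\,du\Bigr|\le\|F_n-F\|+\tfrac12M\kappa h^2. \tag{2.2}$$

Therefore

$$D_n:=\|F_n^0-F\|+\|F_n-F\|\le\|F_n^0-\hat F_h\|+2\|F_n-F\|+\tfrac12M\kappa h^2.$$

By Lemma 2.1, applied conditionally with $G=\hat F_h$ and then with $G=F$, each norm on the right has expectation at most $4/\sqrt n$. Markov's inequality and (H) yield $\sqrt nD_n=O_P(1)$.

Now let $R_n=S_n-\Lambda_n=\sqrt n\,(r(F_n^0)-r(F_n))$. For each $\eta>0$, differentiability provides $\delta>0$ such that $|R_n|\le\eta\sqrt nD_n$ whenever $D_n\le\delta$. Thus, for $\epsilon>0$,

$$P(|R_n|>\epsilon)\le P(D_n>\delta)+P(\sqrt nD_n>\epsilon/\eta).$$

Letting $n\to\infty$ and then $\eta\to0$, we obtain

$$R_n\to0\quad\text{in probability}. \tag{2.3}$$

Finally, on $\{|R_n|\le\epsilon\}$ the event $\{S_n\le x\}$ lies between $\{\Lambda_n\le x-\epsilon\}$ and $\{\Lambda_n\le x+\epsilon\}$. Since $\Phi'\le1$, it follows that

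$$|\Delta(S_n)-\Delta(\Lambda_n)|\le P^0(|R_n|>\epsilon)+\epsilon/\sigma. \tag{2.4}$$

The conditional probability has expectation $P(|R_n|>\epsilon)\to0$, and $\epsilon$ is arbitrary. Hence $\Delta(S_n)-\Delta(\Lambda_n)\to0$ in probability. ∎

*Remark 1.* Theorem 2.1 contains the theorem of Cuevas and Romo. Their conditions on $K$, $f$ and $h$ imply (K), (F) and (H). Their hypothesis on $\Lambda_n$ gives $\Delta(\Lambda_n)\to0$ a.s. by Pólya's theorem, according to which weak convergence to a continuous distribution function is uniform. The random bandwidths anticipated in their Remark 6 are covered as well. The last line of the proof also shows that our hypothesis on $\Lambda_n$ is necessary for the conclusion.

*Remark 2.* The condition $\sigma>0$ is tacit in the original statement, and it cannot be dropped. Take $T(G)=(G(a)-F(a))^2$ with $0<F(a)<1$, so that $\Psi=0$ and $\Lambda_n=0$. Given the data, $S_n=0$ for at most two values of $nF_n^0(a)$. This variable is binomial, with success probability $\hat F_h(a)\to F(a)$ in probability. So $P^0(S_n=0)\to0$ in probability, which rules out convergence to the point mass at zero in the supremum norm. The weak form of the theorem does hold for $\sigma=0$, by Slutsky's theorem, because the proof of (2.3) does not involve $\sigma$.

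## 3. The linear term

Cuevas and Romo verify the hypothesis on $\Lambda_n$ in a separate lemma, for bounded $\Psi$ with a bounded third derivative. For such a function Taylor's formula gives $\|\Psi''\|\le4\|\Psi\|+\|\Psi'''\|/3$, so it falls under part (a) below. As in their lemma, we combine a central limit theorem for triangular arrays with a bias estimate. Part (b) uses integration by parts, a standard tool for functions of bounded variation (see Beutner and Zähle (2023) for much more general results on smoothed empirical processes).

**PROPOSITION 3.1.** *Assume (K), and let $h=o(n^{-1/4})$ be nonrandom. Let $\Psi$ be bounded, with $\int\Psi\,dF=0$ and $\sigma>0$.*

*(a) If $\Psi$ has a Lipschitz derivative, then $\Delta(\Lambda_n)\to0$ a.s.*

*(b) If $\Psi$ has finite total variation $V$ on $\mathbb R$ and (F) holds, then $\Delta(\Lambda_n)\to0$ in probability.*

PROOF. For bounded measurable $g$, write $g_h(x)=\int g(x+hu)K(u)\,du$, so that $E^0g(X_1^0)=n^{-1}\sum_ig_h(X_i)$. Put

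$$b_n=\frac1{\sqrt n}\sum_i(\Psi_h-\Psi)(X_i),\qquad c_n=\frac1n\sum_i\bigl((\Psi^2)_h-\Psi^2\bigr)(X_i).$$

Then

$$\Lambda_n=\frac1{\sqrt n}\sum_i\bigl(\Psi(X_i^0)-E^0\Psi(X_1^0)\bigr)+b_n.$$

Given the data, the summands are independent, centered and uniformly bounded, with variance

$$v_n=\frac1n\sum_i\Psi^2(X_i)+c_n-\Bigl(\frac1n\sum_i\Psi(X_i)+\frac{b_n}{\sqrt n}\Bigr)^2.$$

If $b_n,c_n\to0$ a.s., the strong law gives $v_n\to\sigma^2$ a.s. The theorems of Lindeberg and Pólya then give $\Delta(\Lambda_n)\to0$ a.s. By passing to subsequences, the same implication holds for convergence in probability. It remains to show that $b_n,c_n\to0$.

(a) Let $M'$ be a Lipschitz constant for $\Psi'$. The Taylor bound (2.1), applied to $\Psi$, gives $|b_n|\le\frac12M'\kappa\sqrt nh^2\to0$. With increment $1$, the same bound gives $\|\Psi'\|\le2\|\Psi\|+M'/2$. Hence $\Psi^2$ is Lipschitz and $c_n=O(h)$.

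(b) The function $\Psi$ is continuous outside a countable set, hence $F$-almost everywhere. By dominated convergence,

$$E|c_n|\le\int\bigl|(\Psi^2)_h-\Psi^2\bigr|\,dF\to0,\qquad \operatorname{Var}(b_n)\le\int(\Psi_h-\Psi)^2dF\to0.$$

Let $\bar F_h(x)=\int F(x-hu)K(u)\,du$. Both $\bar F_h$ and $F$ are continuous distribution functions, so integration by parts and (2.1) yield

$$|Eb_n|=\sqrt n\,\Bigl|\int\Psi\,d(\bar F_h-F)\Bigr|\le\sqrt n\,V\|\bar F_h-F\|\le\tfrac12VM\kappa\sqrt nh^2\to0.$$

Thus $b_n,c_n\to0$ in probability. ∎

## 4. Examples and final comments

### 4.1 M- and L-estimators

Assume (K) and (F), with a nonrandom $h=o(n^{-1/4})$. By Theorem 2.1 and Proposition 3.1(b), the smoothed bootstrap is valid for every differentiable functional whose influence function has bounded variation and satisfies $\sigma>0$.

This applies to the M- and L-functionals in Section 4.1 of Cuevas and Romo (1997), under the differentiability conditions quoted there from Shao (1989), when $\sigma>0$. For the M-functionals, bounded variation of the score is one of those conditions. For an L-functional with bounded weight $J$ vanishing outside $[\alpha,\beta]\subset(0,1)$, the influence function has total variation $\int|J(F(y))|\,dy<\infty$. In particular, influence functions with corners, such as those of Huber's estimator and of trimmed means, are allowed.

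### 4.2 The estimate that is avoided

Our argument is not a disguised proof of (1.3), since it also works where (1.3) is false. Let $h=n^{-1/4}$, let $f$ have a bounded continuous derivative, and choose $x$ with $f'(x)\ne0$. By (2.1) and dominated convergence, the mean of $\sqrt n\,(\hat F_h(x)-F_n(x))$ tends to $\kappa f'(x)/2\ne0$. Its variance is at most $\int(g_h-g)^2dF\to0$, where $g=I_{(-\infty,x]}$. So (1.3) fails, while (2.3) holds. At this bandwidth the validity of the bootstrap is decided by the linear term alone, although Proposition 3.1 no longer applies.
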